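# OPTIMAL NUMBER OF CONVEX SUBPROBLEMS FOR NONSMOOTH COMPOSITE OPTIMIZATION WITH NON-LIPSCHITZ REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free worst-case number of convex subproblems needed to find an $(\epsilon,\delta)$-approximate first-order stationary point of $f(x)+h(c(x))+\|Vx\|_p^p$ over a compact convex set, where $0<p<1$ and $V$ has orthonormal rows. Wang and Chen obtained the bound $\mathcal O(\epsilon^{-2})$ when the set is kernel-centered and the radius $\delta$ is bounded away from zero. We allow any randomized algorithm that accesses the set by exact convex minimization, and $f$ and $c$ by values and first derivatives. For bounded problem constants, small $\epsilon$ and $0<\delta\le\epsilon$, the optimal number is $\Theta(\epsilon^{-2}+\log\log(1/\delta))$ on kernel-centered sets and $\Theta(\min\{(\epsilon\delta)^{-1},\epsilon^{p-4}\}+\log\log(1/\delta))$ on general sets. The first term of the latter bound is already forced by minimizing $\|x\|_p^p$ over a convex subset of the unit $\ell_p$ ball in dimension $\mathcal O(\log^2(1/\epsilon))$. For that problem, with entries of size at most $\epsilon$ frozen, a KKT residual $\epsilon$ costs $\Theta(\epsilon^{p-4})$ subproblems, and iteratively reweighted $\ell_1$ minimization is optimal. In contrast, $\mathcal O(\epsilon^{-2})$ inexact gradients of $f$ suffice for every feasible set and every positive radius.

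**Key words.** non-Lipschitz regularization, composite function, lower bound, convex subproblem, reweighted $\ell_1$ minimization

**MSC codes.** 90C26, 90C60, 68Q25

## 1. Introduction.

This paper concerns the limits of methods that solve

$$\min_{x\in\mathcal F}\quad Q(x):=f(x)+h(c(x))+\|Vx\|_p^p \tag{1.1}$$

through a sequence of convex subproblems. Here $p\in(0,1)$, the set $\mathcal F\subseteq\mathbb R^n$ is nonempty, compact and convex, and $V$ has orthonormal rows $v_1^T,\dots,v_{\bar n}^T$. The function $h:\mathbb R^r\to\mathbb R$ is convex and $L_h$-Lipschitz. The maps $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^r$ are continuously differentiable. On $\mathcal F$, the gradient $\nabla f$ is $L_f$-Lipschitz and the Jacobian $J$ of $c$ is $L_c$-Lipschitz.

Wang and Chen [15] seek a point at which a convex model of $Q$ cannot be reduced by more than $\epsilon\delta$ within distance $\delta$. Their method finds one in $\mathcal O(\epsilon^{-2})$ iterations, each consisting of an inexact gradient and a convex subproblem. The analysis has two special hypotheses. One is that $\delta$ is bounded below independently of $\epsilon$. The other is that $\mathcal F$ is *kernel-centered*, which in the form of [15, Assumption 3.2] means

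$$\mathrm{Proj}_{\ker(v_i^T)}\mathcal F\subseteq\mathcal F,\qquad i=1,\dots,\bar n. \tag{1.2}$$

Both are restrictive. The usual KKT residual corresponds to the limit $\delta\to0$, and data constraints such as $\|Ax-b\|\le\sigma$ generally violate (1.2). We ask how far the $\mathcal O(\epsilon^{-2})$ bound extends without them.

Kernel-centered sets come from Chen, Toint and Wang [6]. They work with $\delta=1$ and treat general convex sets either with nonconvex subproblems or with a worse bound. Liu *et al.* [13] give an $\mathcal O(\epsilon^{p-4})$ upper bound for a smoothing SQP method over polyhedra, under a different stationarity criterion. Reweighted $\ell_1$ minimization [4, 10] is an instance of the difference-of-convex algorithm, whose rates are studied in [1, 16].

As for lower bounds, Carmon *et al.* [5] use zero-chains to show that smooth problems need $\Omega(\epsilon^{-2})$ gradients in high dimension. Ou, Paudice and Wang [14] and Zhou, Liu and Suzuki [17] obtain the same exponent on $\mathbb R^n$ for fixed $n\ge6$ and $n\ge7$, respectively. The work closest to ours is by Hamaguchi, Marumo and Takeda [11]. They hide a zero-chain in the boundary of a convex set and prove that deterministic algorithms need $\Omega(\epsilon^{-2})$ projections, even for a known quadratic objective. We borrow the zero-chain argument from [5], and we use the boundary of $\mathcal F$ in the same way as [11]. We know of no earlier lower bound with exponent above two for the number of convex subproblems in (1.1).

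**Contribution.** In the oracle model of Section 2, with bounded problem constants and small $\epsilon$, we prove the following matching upper and lower bounds.

| Problem | Radius | Optimal number of subproblems |
|---|---|---|
| (1.1), kernel-centered $\mathcal F$ | $0<\delta\le\epsilon$ | $\Theta(\epsilon^{-2}+\log\log(1/\delta))$ |
| (1.1), general $\mathcal F$ | $0<\delta\le\epsilon$ | $\Theta(\min\{(\epsilon\delta)^{-1},\epsilon^{p-4}\}+\log\log(1/\delta))$ |
| $f=0$, $h=0$, $V=I$, general $\mathcal F$ | $0\le\delta\le1$ | $\Theta(\min\{(\epsilon\delta)^{-1},\epsilon^{p-4}\})$ |

For $\delta\ge\epsilon$, $\mathcal O(\epsilon^{-2})$ subproblems suffice on every $\mathcal F$. Thus either hypothesis of [15] can be removed at the cost of at most an additive $\log\log(1/\delta)$, while removing both raises the exponent from $2$ to $4-p$. The upper bounds assume exact subproblem solutions. Three points separate the proofs from earlier work.

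(i) The regularizer has curvature of order $\epsilon^{p-2}$ only at entries of order $\epsilon$, and each such entry contributes about $\epsilon^p$ to $Q$. A chain of length $\epsilon^{p-4}$ with one such entry per link, as in [5, 11], would make $Q(x_0)$ unbounded as $\epsilon\to0$. We construct a chain whose $N$ links share $\mathcal O(\log N)$ blocks of variables, each placed at its own scale.

(ii) The algorithm may minimize any convex function over $\mathcal F$, so an answer can depend on all of $\mathcal F$. We show that, with high probability, each answer still reveals at most one link.

(iii) By Ekeland's principle [9], a short prox-linear step indicates a nearby point with small slope [7, 8]. We compute such a point, up to a value error that decreases quadratically. The mechanism resembles Gauss–Newton convergence at a sharp minimum [3], but an added norm term supplies the sharpness.

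**Organization.** Section 2 describes the oracle model and an algorithm, which Section 3 analyzes. Section 4 constructs the chain, and Section 5 turns it into the main lower bound. Section 6 completes the bounds for the composite problem, and Section 7 concludes.

## 2. Oracle model and algorithm description.

Fix $\epsilon\in(0,1]$. Following [6, 15], we freeze the entries of $Vx$ of size at most $\epsilon$. For $x\in\mathcal F$ let

$$\mathcal A(x)=\{i:|v_i^Tx|>\epsilon\},\qquad \mathcal D(x)=\{d:\ x+d\in\mathcal F,\ v_i^Td=0\text{ for }i\notin\mathcal A(x)\},$$

$$Q_\epsilon(x)=f(x)+h(c(x))+\sum_{i\in\mathcal A(x)}|v_i^Tx|^p,\qquad w_i(x)=p|v_i^Tx|^{p-1}\quad(i\in\mathcal A(x)).$$

For every $s\in\mathcal D(x)$ we have

$$\mathcal A(x+s)\subseteq\mathcal A(x),\qquad s+\mathcal D(x+s)\subseteq\mathcal D(x). \tag{2.1}$$

The stationarity measure of [15] is

$$\psi^{\epsilon,\delta}(x)=-\min_{d\in\mathcal D(x),\,\|d\|\le\delta}\Big\{\nabla f(x)^Td+h(c(x)+J(x)d)-h(c(x))+\sum_{i\in\mathcal A(x)}w_i(x)\,\mathrm{sgn}(v_i^Tx)\,v_i^Td\Big\}.$$

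**Definition 2.1.** *For $\delta\in(0,1]$, a point $x\in\mathcal F$ is $(\epsilon,\delta)$-stationary if $\psi^{\epsilon,\delta}(x)\le\epsilon\delta$. It is $(\epsilon,0)$-stationary if this holds for all $\delta\in(0,1]$.*

Here the radius is prescribed, whereas [15] asks for some radius. By convexity, $\psi^{\epsilon,\delta}(x)/\delta$ is nonincreasing in $\delta$, so stationarity at one radius implies it at all larger radii. When $h=0$, $(\epsilon,0)$-stationarity says that the negative gradient of the unfrozen terms is within $\epsilon$ of the normal cone of $x+\mathcal D(x)$ at $x$. This distance is the KKT residual.

We next specify what an algorithm may do. It knows $n,p,V,h$ and a point $x_0\in\mathcal F$. A *query* consists of a convex function $q:\mathbb R^n\to\mathbb R$ and a nonempty closed convex set $\mathcal C$. The oracle returns the point $y\in\mathcal F$ that minimizes

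$$\big(\mathrm{dist}(y,\mathcal C),\ q(y),\ \|y\|^2\big) \tag{2.2}$$

lexicographically. It also returns the normal cone of $\mathcal F$ at $y$ and $f(y),\nabla f(y),c(y),J(y)$. Thus $y$ minimizes $q$ over $\mathcal F\cap\mathcal C$ whenever this set is nonempty. A projection, a linear minimization, or an exact solution of the subproblem of [15] takes one call. Algorithms are arbitrary measurable randomized procedures, and all other computation is free.

Let $\kappa$ bound $\|\nabla f\|$ and $\|J\|$ on $\mathcal F$, let $D$ bound the diameter of $\mathcal F$, and set $\Delta=Q(x_0)-\min_{\mathcal F}(f+h\circ c)$. Fix $\Lambda\ge100$. We consider three classes, in each of which $n$ is arbitrary:

- $\mathcal P$ consists of the instances with $L_f,L_h,L_c,\kappa,D,\Delta\le\Lambda$.
- $\mathcal P_{\rm kc}\subseteq\mathcal P$ consists of those satisfying (1.2).
- $\mathcal P_0\subseteq\mathcal P$ consists of those with $f,h,c$ zero, $V=I$ and $\mathcal F\subseteq\{x:\|x\|_p^p\le1\}$.

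We write $\mathcal N(\cdot\,;\epsilon,\delta)$ for the least number of calls with which some algorithm returns an $(\epsilon,\delta)$-stationary point with probability at least $1/2$ on every instance of a class.

Our algorithm uses the convex model of [15],

$$M(x,g;d)=g^Td+h(c(x)+J(x)d)-h(c(x))+\sum_{i\in\mathcal A(x)}w_i(x)\big(|v_i^T(x+d)|-|v_i^Tx|\big).$$

It also monitors the amount by which this model overestimates the regularizer,

$$B(x,s)=\sum_{i\in\mathcal A(x+s)}\Big[|v_i^Tx|^p+w_i(x)\big(|v_i^T(x+s)|-|v_i^Tx|\big)-|v_i^T(x+s)|^p\Big],$$

which is nonnegative by concavity. For $\delta\in(0,1]$ define

$$L=\max\{1,L_f+L_hL_c\},\qquad \bar\delta=\min\Big\{\delta,\frac{\epsilon}{2L}\Big\},\qquad \omega=\Big(\frac{p}{\kappa+L_h\kappa+LD+2}\Big)^{\frac1{1-p}}.$$

Set $\mu=\max\{\epsilon,\omega/2\}$ if (1.2) is assumed, and $\mu=\epsilon$ otherwise. Finally, let

$$K=L+\mu^{p-2},\quad \eta_j=\frac{2^{-j}\epsilon}{32},\quad \tau_0=\frac\epsilon4+2\eta_0,\quad \tau_{j+1}=\tau_j+2\eta_j,\quad \bar\jmath=\lceil\log_2\log_2(2/\delta)\rceil .$$

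**Algorithm 2.1**

*Phase I.* For $k=0,1,\dots$:

1. If $k=0$ or $L_f\|x_k-\hat x\|>\epsilon/16$, set $\hat x=x_k$ and obtain $g$ with $\|g-\nabla f(\hat x)\|\le\epsilon/16$.
2. Let $s_k$ minimize $M(x_k,g;s)+\frac\epsilon4\|s\|+\frac L2\|s\|^2$ over $\mathcal D(x_k)$, and let $-E_k$ be the optimal value.
3. If $E_k\le\epsilon\bar\delta/4$, return $x_k$.
4. Set $x_{k+1}=x_k+s_k$. If $E_k+B(x_k,s_k)\le\eta_0^2/(16K)$, set $y_0=x_{k+1}$ and go to Phase II.

*Phase II.* For $j=0,\dots,\bar\jmath-1$, let $d_j$ minimize $M(y_j,g;d)+(\tau_j+\eta_j)\|d\|$ over $\mathcal D(y_j)$, and set $y_{j+1}=y_j+d_j$. Return $y_{\bar\jmath}$.

## 3. Upper complexity bounds.

We call $x$ *$(\tau,\rho)$-certified by $g$* if $M(x,g;d)\ge-\tau\|d\|-\rho$ for all $d\in\mathcal D(x)$. A step of length at most $\epsilon$ changes the sign of no unfrozen entry. For such steps, $M(x,\nabla f(x);d)$ is the expression minimized in $\psi^{\epsilon,\delta}(x)$. Hence a certified point satisfies

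$$\psi^{\epsilon,\delta}(x)\le(\tau+\|g-\nabla f(x)\|)\delta+\rho,\qquad 0<\delta\le\epsilon. \tag{3.1}$$

The first lemma is the descent estimate of [15], with the term $B$ retained.

**Lemma 3.1.** *For $x\in\mathcal F$ and $s\in\mathcal D(x)$,*

$$Q_\epsilon(x+s)-Q_\epsilon(x)\le M(x,\nabla f(x);s)+\tfrac12(L_f+L_hL_c)\|s\|^2-B(x,s).$$

*Proof.* Linearizing $f$ and $c$ causes an error of at most $\frac12(L_f+L_hL_c)\|s\|^2$. The indices in $\mathcal A(x+s)$ are accounted for exactly by $B$. An index in $\mathcal A(x)\setminus\mathcal A(x+s)$ contributes $-|v_i^Tx|^p$ to the left side and at least $-p|v_i^Tx|^p$ to $M$. ∎

The next lemma shows that solving a subproblem certifies the new point.

**Lemma 3.2.** *Let $\|g\|\le\kappa+1$, $\tau\in[0,1]$ and $\lambda\in[0,L]$. Let $s$ minimize $M(x,g;s)+\tau\|s\|+\frac\lambda2\|s\|^2$ over $\mathcal D(x)$, and suppose that $\mu=\epsilon$ or $\|s\|\le\epsilon$. Then $x^+=x+s$ is*

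$$\big(\tau+(\lambda+L_hL_c)\|s\|+W,\ \ L_hL_c\|s\|^2\big)\text{-certified by }g,$$

*where $W=\min\{\mu^{p-2}\|s\|,\ (2\mu^{p-2}B(x,s))^{1/2}\}$.*

*Proof.* We first claim that $|v_i^Tx|\ge\mu$ and $|v_i^Tx^+|\ge\mu$ for $i\in\mathcal A(x^+)$. If $\mu=\epsilon$, this follows from (2.1). Otherwise (1.2) holds, so $s-(v_i^Tx^+)v_i\in\mathcal D(x)$. Passing to this step lowers the weighted sum in $M$ by $w_i(x)|v_i^Tx^+|$. The rest of the subproblem objective is Lipschitz on $\mathcal D(x)$ with constant $\kappa+L_h\kappa+LD+2=p\omega^{p-1}$. Optimality of $s$ therefore forces $|v_i^Tx|\ge\omega$. Then $|v_i^Tx^+|\ge\omega-\epsilon\ge\omega/2=\mu$, which proves the claim.

On $[\mu,\infty)$ the function $w(t)=pt^{p-1}$ is decreasing and $\mu^{p-2}$-Lipschitz. Hence, for $a,b\ge\mu$,

$$a^p+w(a)(b-a)-b^p=\int_a^b(w(a)-w(t))\,dt\ge\frac{(w(a)-w(b))^2}{2\mu^{p-2}}.$$

This inequality, the Lipschitz bound and the orthonormality of the $v_i$ give

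$$\sum_{i\in\mathcal A(x^+)}(w_i(x^+)-w_i(x))^2\le W^2. \tag{3.2}$$

Now let $d\in\mathcal D(x^+)$. Compare $s$ with the feasible step $s+td$, let $t\downarrow0$, and use the convexity of $M$. This yields

$$M(x,g;s+d)-M(x,g;s)\ge-(\tau+\lambda\|s\|)\|d\|.$$

We compare the left side with $M(x^+,g;d)$. By (3.2), the weighted sums differ by at most $W\|d\|$. The terms involving $h$ differ by at most $L_hL_c(\|s\|^2+\|s\|\|d\|)$, because $\|c(x^+)-c(x)-J(x)s\|\le\frac12L_c\|s\|^2$ and $\|J(x^+)-J(x)\|\le L_c\|s\|$. The conclusion follows. ∎

We can now bound the work of Algorithm 2.1.

**Theorem 3.3.** *Let $\epsilon,\delta\in(0,1]$. Algorithm 2.1 returns an $(\epsilon,\delta)$-stationary point. It uses at most $1+128L_f\Delta\epsilon^{-2}$ inexact gradients, and the number of subproblems is at most*

$$1+\Delta\min\Big\{\frac{4}{\epsilon\bar\delta},\ \frac{2^{14}(L+\mu^{p-2})}{\epsilon^2}\Big\}+\lceil\log_2\log_2(2/\delta)\rceil .$$

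*Proof.* Throughout Phase I, $\|g-\nabla f(x_k)\|\le\epsilon/8$. Summing Lemma 3.1 over the iterations gives

$$\sum_k\Big(E_k+B(x_k,s_k)+\frac\epsilon8\|s_k\|\Big)\le\Delta .$$

Every iteration but the last has $E_k+B(x_k,s_k)>\max\{\epsilon\bar\delta/4,\ 2^{-14}\epsilon^2/K\}$, which bounds the number of subproblems. The iterates travel a total distance of at most $8\Delta/\epsilon$, and more than $\epsilon/(16L_f)$ between consecutive gradient evaluations. This bounds the number of gradients.

If Step 3 returns $x_k$, then

$$\psi^{\epsilon,\bar\delta}(x_k)\le E_k+\Big(\frac\epsilon8+\frac\epsilon4\Big)\bar\delta+\frac L2\bar\delta^2\le\epsilon\bar\delta .$$

Suppose instead that Phase II starts after iteration $k$. We show by induction that $y_j$ is $(\tau_j,\rho_j)$-certified by $g$, where $\rho_j=2^{-2^j}\eta_j^2/(4K)$. Note that $\tau_j\le14\epsilon/32$ for all $j$.

Strong convexity gives $E_k\ge\frac L2\|s_k\|^2$. So the test in Step 4 implies $L\|s_k\|^2\le\rho_0$, $L\|s_k\|\le\eta_0/2$ and $W\le\eta_0/2$. Lemma 3.2 then proves the case $j=0$.

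If $y_j$ is certified, comparing $d_j$ with $d=0$ yields $\|d_j\|\le\rho_j/\eta_j\le\eta_j/(8K)$. By Lemma 3.2, $y_{j+1}$ is certified with parameters

$$\tau_j+\eta_j+K\|d_j\|\le\tau_{j+1},\qquad K\|d_j\|^2\le K\rho_j^2/\eta_j^2=\rho_{j+1}.$$

This completes the induction.

The same estimates give $L\|y_{\bar\jmath}-x_k\|\le\eta_0$, so $\|g-\nabla f(y_{\bar\jmath})\|\le5\epsilon/32$. Moreover, $\rho_{\bar\jmath}\le\delta\epsilon^2/(8L)\le\epsilon\bar\delta/4$. Now (3.1) gives $\psi^{\epsilon,\bar\delta}(y_{\bar\jmath})\le\epsilon\bar\delta$. In both cases the output is stationary at radius $\bar\delta\le\delta$. ∎

On $\mathcal P_0$ a simpler method is available. By *reweighted $\ell_1$ minimization* we mean the iteration

$$x_{k+1}\in\arg\min\Big\{\sum_{i\in\mathcal A(x_k)}w_i(x_k)|y_i|:\ y\in x_k+\mathcal D(x_k)\Big\}. \tag{3.3}$$

Its analysis follows the usual arguments for concave objectives; compare [1, 16].

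**Proposition 3.4.** *For $\epsilon\in(0,1]$ and $\delta\in[0,1]$,*

$$\mathcal N(\mathcal P_0;\epsilon,\delta)\le1+\frac{2}{\epsilon\max\{\delta,\epsilon^{3-p}\}}.$$

*For $\delta\le\epsilon$, iteration (3.3) attains this bound.*

*Proof.* Let $\delta\le\epsilon$, $s_k=x_{k+1}-x_k$ and $E_k=-M(x_k,0;s_k)$. Lemma 3.1 gives $\sum_k(E_k+B(x_k,s_k))\le1$. If $E_k\le\epsilon\delta$, then $x_k$ is $(\epsilon,\delta)$-stationary by (3.1). If $B(x_k,s_k)\le\epsilon^{4-p}/2$, then Lemma 3.2 with $\mu=\epsilon$ and $\tau=\lambda=0$ shows that $x_{k+1}$ is $(\epsilon,0)$-stationary. One of these events occurs within the stated number of calls.

For $\delta>\epsilon$, solve the problem defining $\psi^{\epsilon,\delta}(x_k)$, and stop if $\psi^{\epsilon,\delta}(x_k)\le\epsilon\delta$. Otherwise move along its solution until the step is complete or an unfrozen entry reaches size $\epsilon$. By concavity, $Q_\epsilon$ drops by at least $\epsilon\delta$ in the first case and by at least $\epsilon^p\ge\epsilon\delta$ in the second. ∎

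## 4. A chain with few blocks.

Fix a nondecreasing $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[\frac34,\infty)$, $|\chi'|\le8$ and $|\chi''|\le100$. A rescaling of $6t^5-15t^4+10t^3$ has these properties. Let $\theta(t)=\int_{-\infty}^t\chi(u+\frac14)\,du$. Then $\theta$ is nondecreasing, $\theta=0$ on $(-\infty,\frac14]$, $\theta'=1$ on $[\frac12,\infty)$, and $\theta(1)\le1$. Set

$$N_j=2^{j+1}-2,\qquad A_j=\frac{2^j}{j^2},\qquad H_0=0,\qquad H_j=2H_{j-1}+5A_j\le9\cdot2^j .$$

We define functions $\Phi_j$ and $\sigma_j$ on $[-1,1]^{N_j}$, starting from the constants $\Phi_0=0$ and $\sigma_0=1$. For $j\ge1$ write $t=(t^-,u,t^+,\hat u)$ with $t^\pm\in[-1,1]^{N_{j-1}}$, and put

$$\begin{aligned}
\alpha&=\Phi_{j-1}(t^-)-A_j\sigma_{j-1}(t^-)(1+u),\\
\beta&=\Phi_{j-1}(t^+)-A_j\sigma_{j-1}(t^+)(1+\hat u)-H_{j-1}-2A_j,\\
\Phi_j(t)&=(1-\chi(u))\alpha+\chi(u)\beta-A_j\theta(u),\qquad \sigma_j(t)=\chi(\hat u).
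\end{aligned}\tag{4.1}$$

The value $\sigma_j=1$ signals that a chain is finished. Finishing the first subchain creates a slope in $u$, and increasing $u$ replaces the first subchain by the second. By induction,

$$-H_j\le\Phi_j\le0,\qquad -H_j\le\beta\le\alpha\le0. \tag{4.2}$$

We give $u$ the *label* $(j,1)$ and $\hat u$ the label $(j,2)$. The coordinates of $t^-$ and $t^+$ keep their labels from the previous stage. The first entry of the label of coordinate $i$ is its *level* $j(i)$. Coordinates with the same label will share one block of variables.

The first lemma finds a descent coordinate that is not disturbed by this sharing.

**Lemma 4.1.** *If $\sigma_j(t)<1$, there is an index $i$ with $t_i\le\frac34$ and $\partial_i\Phi_j(t)\le-A_{j(i)}$, such that $\partial_{i'}\Phi_j(t)=\partial_{i'}\sigma_j(t)=0$ for every $i'\ne i$ with the same label.*

*Proof.* We use induction, the case $j=0$ being vacuous. The labels of $u$ and $\hat u$ occur only once, and

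$$\partial_u\Phi_j=\chi'(u)(\beta-\alpha)-(1-\chi(u))A_j\sigma_{j-1}(t^-)-A_j\theta'(u).$$

By (4.2), this is at most $-A_j$ if $u\in[\frac12,\frac34]$, or if $u<\frac12$ and $\sigma_{j-1}(t^-)=1$. In these cases we choose $u$. If $u>\frac34$ and $\sigma_{j-1}(t^+)=1$, then $\partial_{\hat u}\Phi_j=-A_j$. Since $\sigma_j(t)<1$ forces $\hat u<\frac34$, we choose $\hat u$.

Suppose that $u<\frac12$ and $\sigma_{j-1}(t^-)<1$. Near $t$ we have $\Phi_j=\alpha-A_j\theta(u)$, which does not involve $t^+$. Take the index given by the induction hypothesis for $t^-$. It has the required properties, because $\sigma_{j-1}$ is nondecreasing, $1+u\ge0$, and $\sigma_j$ depends only on $\hat u$. The remaining case, $u>\frac34$ and $\sigma_{j-1}(t^+)<1$, is the same with $\beta$ and $t^+$. ∎

Let $t^{[k]}$ be $t$ with all coordinates after the $k$th set to zero. The next lemma is the zero-chain property.

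**Lemma 4.2.** *Let $1\le k\le N_j$. If $t_i\le\frac14$ for all $i\ge k$, then $\Phi_j(t)=\Phi_j(t^{[k]})$ and $|\Phi_j(t)-\Phi_j(t^{[k-1]})|\le A_{j(k)}$.*

*Proof.* Fix the first $k-1$ coordinates and let the others range over $[-1,\frac14]$. On this set, (4.1) takes one of four forms.

- If coordinate $k$ lies in $t^-$, then $\chi(u)=\theta(u)=\sigma_{j-1}(t^-)=0$, so $\Phi_j=\Phi_{j-1}(t^-)$.
- If it is $u$, then $\Phi_j=\text{const}-A_j\sigma_{j-1}(t^-)u$.
- If it lies in $t^+$, then $\sigma_{j-1}(t^+)=0$, so $\Phi_j=\text{const}+\chi(u)\Phi_{j-1}(t^+)$.
- If it is $\hat u$, then $\Phi_j=\text{const}-A_j\chi(u)\sigma_{j-1}(t^+)\hat u$.

Both assertions follow by induction on $j$. ∎

We also need derivative bounds whose constant does not grow with the number of levels.

**Lemma 4.3.** *There is an absolute constant $C_0\ge1024$ with the following property. If $\ell\ge1$, $m_1,\dots,m_\ell\ge0$ and $|e_i|\le m_{j(i)}$ for all $i$, then on $[-1,1]^{N_\ell}$*

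$$|\nabla\Phi_\ell^Te|\le C_0\sum_{j=1}^\ell2^jm_j,\qquad |e^T\nabla^2\Phi_\ell\, e|\le C_0\sum_{j=1}^\ell2^jm_j^2 .$$

*Proof.* Let $U_j$ and $S_j$ be the suprema of the two left sides for $\Phi_j$, over all points and all directions obeying the given bounds. Put $m_0=U_0=S_0=0$. Dots denote derivatives along such a direction, and $C$ denotes absolute constants. From (4.1),

$$|\dot\alpha|,|\dot\beta|\le U_{j-1}+C2^j(m_{j-1}+m_j),\qquad |\ddot\alpha|,|\ddot\beta|\le S_{j-1}+C2^j(m_{j-1}^2+m_j^2),$$

$$\begin{aligned}
\dot\Phi_j&=(1-\chi)\dot\alpha+\chi\dot\beta+\big(\chi'(\beta-\alpha)-A_j\theta'\big)\dot u,\\
\ddot\Phi_j&=(1-\chi)\ddot\alpha+\chi\ddot\beta+2\chi'(\dot\beta-\dot\alpha)\dot u+\big(\chi''(\beta-\alpha)-A_j\theta''\big)\dot u^2 .
\end{aligned}$$

Since $|\beta-\alpha|\le9\cdot2^j$, we get $U_j\le U_{j-1}+C2^j(m_{j-1}+m_j)$. Hence $U_j\le C\sum_{i\le j}2^im_i$, and

$$S_j\le S_{j-1}+C2^j(m_{j-1}^2+m_j^2)+C\sum_{i\le j}2^im_im_j .$$

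To finish, sum over $j$ and use $2^im_im_j\le2^{(i-j)/2}(2^im_i^2+2^jm_j^2)$. ∎

We now hide the coordinates. Fix $\ell\ge2$ and let $N=N_\ell$ and $\nu=\lceil384\ln N\rceil$. A point $z\in Z:=[-1,1]^{2\ell\nu}$ consists of one block of length $\nu$ for each of the $2\ell$ labels. We write $z_j$ for the pair of blocks of level $j$, and define

$$\|e\|_Z^2=\frac1\nu\sum_{j=1}^\ell2^j\|e_j\|^2 .$$

Draw *keys* $P_1,\dots,P_N$ independently and uniformly from $\{-1,1\}^\nu$. Let $t_i(z)$ be $1/\nu$ times the inner product of $P_i$ with the block that carries the label of $i$. For fixed $z\in Z$, Hoeffding's inequality [12] gives

$$\mathrm{Prob}\big(t_i(z)>\tfrac18\big)\le\exp(-\nu/128)\le N^{-3}. \tag{4.3}$$

For $0\le k\le N$ define $\varphi_k(z)=\Phi_\ell(t(z)^{[k]})/C_0$, and put $\varphi=\varphi_N$. The function $\varphi_k$ depends only on the first $k$ keys. Since $|t_i(e)|\le\|e_{j(i)}\|/\sqrt\nu$, Lemma 4.3 and (4.2) give, on $Z$,

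$$-2^\ell\le\varphi_k\le0,\qquad |\nabla\varphi_k^Te|\le\sum_j\frac{2^j\|e_j\|}{\sqrt\nu},\qquad |e^T\nabla^2\varphi_k\,e|\le\|e\|_Z^2. \tag{4.4}$$

Suppose that $t_N(z)\le\frac12$, so that $\sigma_\ell(t(z))=0$. Take $i$ from Lemma 4.1 and let $j=j(i)$. Let $e$ be the displacement that replaces the block of $i$ by $P_i$. Then $t_i(e)=1-t_i(z)\ge\frac14$. Thus $e$ is supported on one block of level $j$ and satisfies

$$z+e\in Z,\qquad \|e\|\le2\sqrt\nu,\qquad \nabla\varphi(z)^Te\le-\frac{2^j}{4C_0j^2}. \tag{4.5}$$

## 5. Lower bound for general feasible sets.

In this section $Q(x)=\|x\|_p^p$, and only $\mathcal F$ is unknown. By monotonicity in the radius, it suffices to treat $\delta\in[\epsilon^{3-p},1]$. Lemma 5.1 will fix a constant $C_1\ge1$ depending only on $p$. Set

$$\gamma=C_1\epsilon\delta,\qquad \gamma_j=2^j\gamma,\qquad \bar\gamma=\frac{p(1-p)}{128},\qquad \ell=\lfloor\log_2(\bar\gamma/\gamma)\rfloor .$$

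Throughout, $\epsilon$ is small in terms of $p$ and $C_1$. In particular $2\le\ell\le4\log_2(1/\epsilon)$. The letter $C$ denotes constants that depend on $p$ but not on $C_1$.

The center and width of level $j$ are

$$a_j=\max\Big\{4\epsilon,\Big(\frac{4\gamma_j}{p(1-p)\nu}\Big)^{1/p}\Big\},\qquad b_j=\Big(\frac{\gamma_ja_j^{2-p}}{p(1-p)\nu}\Big)^{1/2}\le\frac{a_j}2 .$$

Let $X:Z\to\mathbb R^{4\ell\nu}$ be the affine injection that replaces each entry $\zeta$ of level $j$ by the pair $(a_j+b_j\zeta,\ a_j-b_j\zeta)$. Define

$$R(z)=\|X(0)\|_p^p-\|X(z)\|_p^p .$$

This function is separable, and it vanishes with its gradient at $0$. Its second derivative in an entry $\zeta$ of level $j$ is

$$\frac{\gamma_j}{\nu}\Big[\Big(1+\frac{b_j\zeta}{a_j}\Big)^{p-2}+\Big(1-\frac{b_j\zeta}{a_j}\Big)^{p-2}\Big]\in\Big[\frac{2\gamma_j}\nu,\frac{5\gamma_j}\nu\Big]. \tag{5.1}$$

Hence $0\le R\le10\bar\gamma$. By (4.4), the functions $G_k=\frac14+R+\gamma\varphi_k$ satisfy

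$$\tfrac18\le G_k\le\tfrac12,\qquad \gamma\|e\|_Z^2\le e^T\nabla^2G_k\,e\le6\gamma\|e\|_Z^2. \tag{5.2}$$

We define

$$\mathcal F_k=\big\{(X(z),\xi):\ z\in Z,\ \xi\ge0,\ G_k(z)\le\xi^p\le\tfrac12\big\},\qquad \mathcal F=\mathcal F_N .$$

These sets are compact, and they are convex because $G_k(z)-\xi^p$ is convex. They lie in dimension $n=4\ell\nu+1=\mathcal O(\log^2(1/\epsilon))$, and all contain $x_0=(X(0),2^{-1/p})$. For small $\epsilon$, every entry of every $x\in\mathcal F$ exceeds $\epsilon$, and

$$\|x\|_p^p\le4\nu\sum_ja_j^p+\frac12\le4\ell\nu(4\epsilon)^p+\frac14+\frac12\le1 .$$

So the instance belongs to $\mathcal P_0$, and no entry is ever frozen.

We first show that stationary points occur only at the end of the chain.

**Lemma 5.1.** *If $C_1$ is large enough and $\epsilon$ is small enough, then no point $x=(X(z),\xi)\in\mathcal F$ with $t_N(z)\le\frac12$ is $(\epsilon,\delta)$-stationary.*

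*Proof.* Take $e$ and $j$ from (4.5). For $\lambda\in(0,1]$ put

$$y=G_N(z+\lambda e)-G_N(z),\qquad \xi'=\min\{\xi^p+y,\tfrac12\}^{1/p},\qquad x'=(X(z+\lambda e),\xi').$$

Then $x'\in\mathcal F$ and $\xi^p+y\in[\frac18,1]$. By (5.1) and (4.4), we have $|\nabla R^Te|\le10\gamma_j$ and $\gamma|\nabla\varphi^Te|\le2\gamma_j$ on $Z$. Together with (4.5) and (5.2), this gives

$$|y|\le12\lambda\gamma_j,\qquad y\le\lambda\nabla R(z)^Te-\frac{\lambda\gamma_j}{4C_0j^2}+12\lambda^2\gamma_j .$$

Taylor's theorem for $t\mapsto t^{1/p}$ on $[\frac18,1]$ gives $p\xi^{p-1}(\xi'-\xi)\le y+Cy^2$. Since $\gamma_j\le1$,

$$\nabla Q(x)^T(x'-x)=-\lambda\nabla R(z)^Te+p\xi^{p-1}(\xi'-\xi)\le-\frac{\lambda\gamma_j}{4C_0j^2}+C_2\lambda^2\gamma_j,$$

where $C_2\ge1$ depends only on $p$. Choose $\lambda=1/(8C_0C_2j^2)$. Since $\inf_j2^j/j^4>0$, the linearized decrease $\Gamma=-\nabla Q(x)^T(x'-x)$ satisfies

$$\Gamma\ge\frac{\lambda\gamma_j}{8C_0j^2}\ge\frac\gamma C=\frac{C_1}{C}\,\epsilon\delta. \tag{5.3}$$

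Next we bound the length of the step. Because $(2-p)/p\ge1$, we have $a_j^{2-p}\le C(\epsilon^{2-p}+\gamma_j)$. Therefore

$$\|x'-x\|\le3\lambda b_j\sqrt\nu+\frac{|y|}p\le C\lambda\Big(\sqrt{\gamma_j\epsilon^{2-p}}+\gamma_j\Big).$$

Dividing by the first bound in (5.3) and using $\gamma\ge C_1\epsilon^{4-p}$, we obtain

$$\frac{\|x'-x\|}{\Gamma}\le Cj^2\Big(2^{-j/2}\sqrt{\frac{\epsilon^{2-p}}\gamma}+1\Big)\le\frac{C}{\sqrt{C_1}\,\epsilon}+C\ell^2. \tag{5.4}$$

For large $C_1$ and then small $\epsilon$, (5.3) and (5.4) give $\Gamma>\epsilon\max\{\delta,\|x'-x\|\}$. Shortening the step to length $\delta$ if necessary shows that $\psi^{\epsilon,\delta}(x)>\epsilon\delta$. ∎

We turn to the information carried by an answer. The proof uses only two properties of the oracle.

**Lemma 5.2.** *Let $y$ and $y'$ be the points returned for the same query on compact convex sets $\mathcal S$ and $\mathcal S'$.*

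*(a) If $y\ne y'$, no point of the open segment between them lies in $\mathcal S\cap\mathcal S'$.*

*(b) If $\mathcal S$ and $\mathcal S'$ coincide near $y$, then $y'=y$ and the normal cones at this point agree.*

*Proof.* The first two entries of (2.2) are convex, and the third is strictly convex. So each point of the open segment is lexicographically strictly better than the worse endpoint. It cannot belong to the set on which that endpoint is optimal, which proves (a). In (b), the segment lies in $\mathcal S'$, so its points near $y$ also lie in $\mathcal S$. By (a), $y'=y$. Normal cones are determined locally. ∎

Revealing a key may move the answer toward that key. The next lemma shows that it does not move far enough to activate the following link.

**Lemma 5.3.** *Let $(X(z),\xi)$ and $(X(z'),\xi')$ be the points returned for the same query on $\mathcal F_{k-1}$ and $\mathcal F_k$. If $t_k(z)\le\frac18$, then $t_k(z')<\frac14$.*

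*Proof.* Let $j=j(k)$. Lemma 4.2, applied to $t(\cdot)^{[k]}$, gives

$$|G_k-G_{k-1}|\le\frac{\gamma A_j}{C_0}\le\frac{\gamma_j}{1024}\qquad\text{wherever }t_k\le\tfrac14. \tag{5.5}$$

Suppose that $t_k(z')\ge\frac14$. Choose $\lambda\in(0,1)$ so that $(z'',\xi'')=(1-\lambda)(z,\xi)+\lambda(z',\xi')$ has $t_k(z'')=\frac3{16}$. Both $\lambda t_k(z'-z)$ and $(1-\lambda)t_k(z'-z)$ are at least $\frac1{16}$. Consequently,

$$\frac\gamma2\lambda(1-\lambda)\|z'-z\|_Z^2\ge\frac{\gamma_j}2\lambda(1-\lambda)\,t_k(z'-z)^2\ge\frac{\gamma_j}{512}.$$

We have $G_k(z')-(\xi')^p\le0$, and $G_k(z)-\xi^p\le\gamma_j/1024$ by (5.5). The strong convexity in (5.2) now yields

$$G_k(z'')-(\xi'')^p\le\frac{\gamma_j}{1024}-\frac{\gamma_j}{512}=-\frac{\gamma_j}{1024}.$$

By (5.5) again, $(X(z''),\xi'')\in\mathcal F_{k-1}\cap\mathcal F_k$. This contradicts Lemma 5.2(a). ∎

These lemmas give the main lower bound.

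**Theorem 5.4.** *For each $p\in(0,1)$ there are $\epsilon_p,C_p>0$ with the following property. For $\epsilon\in(0,\epsilon_p]$ and $\delta\in[0,1]$, there is a finite family of instances in $\mathcal P_0$, of dimension at most $C_p\log^2(1/\epsilon)$, such that every randomized algorithm making at most*

$$\frac{1}{C_p\,\epsilon\max\{\delta,\epsilon^{3-p}\}}$$

*calls fails, with probability at least $5/6$, to return an $(\epsilon,\delta)$-stationary point on some member of the family. Consequently,*

$$\mathcal N(\mathcal P_0;\epsilon,\delta)=\Theta\big(\min\{(\epsilon\delta)^{-1},\epsilon^{p-4}\}\big),$$

*and for $\delta\le\epsilon$ iteration (3.3) is optimal up to a factor depending only on $p$.*

*Proof.* As noted above, we may assume $\delta\ge\epsilon^{3-p}$. Fix the random seed of an algorithm that makes $N-1$ calls. Consider a simulated run in which call $k$ is answered using $\mathcal F_k$, with the algorithm extended arbitrarily to inconsistent histories. Query $k$ then depends only on $P_1,\dots,P_{k-1}$.

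Let $z^k$ and $\hat z^k$ be the $z$-parts of the answers to query $k$ on $\mathcal F_{k-1}$ and $\mathcal F_k$. Then $z^k$ is independent of $P_k$, and $\hat z^k$ is independent of $P_i$ for $i>k$. The output is independent of $P_N$. Apply (4.3) and a union bound over at most $N^2$ events. With probability at least $1-1/N$, both of the following hold:

- $t_k(z^k)\le\frac18$ and $t_i(\hat z^k)\le\frac18$ whenever $1\le k<i\le N$.
- If the output has the form $(X(z),\xi)$ with $z\in Z$, then $t_N(z)\le\frac18$.

On this event, Lemma 5.3 gives $t_i(\hat z^k)<\frac14$ for all $i\ge k$. By Lemma 4.2, $\mathcal F$ and $\mathcal F_k$ coincide near the $k$th simulated answer. Lemma 5.2(b) and induction on $k$ show that the simulated run is the true run on $\mathcal F$. Its output is either infeasible or, by Lemma 5.1, not stationary.

Averaging over the seed, some choice of keys has success probability at most $1/N\le1/6$. Finally, $N-1\ge2^\ell\ge\bar\gamma/(2C_1\epsilon\delta)$. The matching upper bound is Proposition 3.4. ∎

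*Remark 5.5.* Theorem 5.4 applies to the method of [15] with exact subproblem solutions. It does not conflict with the bound proved there, since $\mathcal F$ violates (1.2). Because $n=\mathcal O(\log^2(1/\epsilon))$, the theorem also excludes every bound of the form $\mathrm{poly}(n)\,\epsilon^{-a}$ with $a<4-p$ for the KKT residual on $\mathcal P_0$.

## 6. Extension to the composite case.

Two further lower bounds complete the table in Section 1. The first has the familiar order of [5]. We include a proof because our domain and criterion are different.

**Lemma 6.1.** *For small $\epsilon$ and $\delta\le\epsilon$, $\mathcal N(\mathcal P_{\rm kc};\epsilon,\delta)=\Omega(\epsilon^{-2})$.*

*Proof.* We may take $\delta=\epsilon$. Let $\gamma=C_3\epsilon^2$, and define $\gamma_j$ and $\ell$ from $\gamma$ as in Section 5. Let $Y$ be the linear map that multiplies entries of level $j$ by $(\gamma_j/\nu)^{1/2}$, so that $\|Ye\|^2=\gamma\|e\|_Z^2$. Take $h$ and $c$ zero, and

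$$\mathcal F=YZ\times\{0\},\qquad V=(0,\dots,0,1),\qquad f(Yz,\cdot)=\gamma\varphi(z),\qquad x_0=0 .$$

By (4.4), $L_f,\kappa,D,\Delta\le1$, and (1.2) holds.

If $t_N(z)\le\frac12$, the step $Ye$ from (4.5) has length at most $2\sqrt{\gamma_j}$ and linearized decrease at least $\gamma_j/(4C_0j^2)$. For a large constant $C_3$, this decrease exceeds $\epsilon\max\{\epsilon,2\sqrt{\gamma_j}\}$ for all $j$. So $(Yz,0)$ is not stationary.

Simulate $N-1$ calls, answering call $k$ with $\varphi_k$. Since $\mathcal F$ is fixed, the $k$th returned point depends only on $P_1,\dots,P_{k-1}$. Regard the output as the $N$th point. By (4.3), with probability at least $1-1/N$, the $k$th point has $t_i\le\frac18$ for all $i\ge k$ and all $k$, unless it is an infeasible output. By Lemma 4.2 the simulated run is then the true run, and it fails. ∎

The second bound shows that the length of Phase II has the right order. It is a version of the classical limit on the convergence order of root-finding methods [2].

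**Lemma 6.2.** *If $\epsilon\le\frac18$, $m\ge0$ is an integer and $0<\delta\le16^{-3^{m+1}}$, then $\mathcal N(\mathcal P_{\rm kc};\epsilon,\delta)>m$.*

*Proof.* Take $\mathcal F=[-1,1]\times\{0\}$, $V=(0,1)$, $f=0$, $h=|\cdot|$ and $x_0=0$. We identify a point with its first entry $t$. Let $r_k=16^{-3^k}$, and let $\xi_0,\dots,\xi_m$ be independent and uniform on $[-1,1]$. Define

$$z_k=\sum_{i<k}\xi_ir_i^2,\qquad I_k=[z_k-r_k,z_k+r_k],\qquad c_k(t)=t-\sum_{i<k}\xi_ir_i^2\Big(1-\chi\Big(\frac{|t-z_i|}{r_i}\Big)\Big),$$

and let $c=c_{m+1}$. Each $I_{k+1}$ lies in the middle half of $I_k$. So the summands vary on disjoint sets, which gives $|c'-1|\le\frac12$ and $|c''|\le100$. Moreover, $c(z_{m+1})=0$, and $c=c_k$ outside $I_k$. The instance belongs to $\mathcal P_{\rm kc}$.

A step of length $\lambda=\min\{\delta,|t-z_{m+1}|/4\}$ toward $z_{m+1}$ lowers $|c(t)+c'(t)d|$ by at least $\lambda/2$. Hence a stationary point satisfies $|t-z_{m+1}|\le8\epsilon\delta\le r_{m+1}$, that is, $t\in I_{m+1}$.

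Simulate $m$ calls, answering call $k$ with $c_k$, and regard the output as point $m+1$. For a fixed seed, point $k$ depends only on $\xi_0,\dots,\xi_{k-2}$. It therefore lies in $I_k$ with probability at most $r_k/r_{k-1}^2=r_{k-1}$. With probability at least $7/8$ this happens for no $k$. The simulated run is then the true run, and it fails. ∎

We collect the results for problem (1.1).

**Theorem 6.3.** *Fix $p\in(0,1)$ and $\Lambda\ge100$. For all sufficiently small $\epsilon$ and all $\delta\in(0,\epsilon]$,*

$$\mathcal N(\mathcal P_{\rm kc};\epsilon,\delta)=\Theta\Big(\epsilon^{-2}+\log\log\frac1\delta\Big),\qquad \mathcal N(\mathcal P;\epsilon,\delta)=\Theta\Big(\min\Big\{\frac1{\epsilon\delta},\epsilon^{p-4}\Big\}+\log\log\frac1\delta\Big).$$

*For $\delta\in[\epsilon,1]$, $\mathcal N(\mathcal P;\epsilon,\delta)=\mathcal O(\epsilon^{-2})$. All constants depend only on $p$ and $\Lambda$.*

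*Proof.* Run Algorithm 2.1 with $\Lambda$ in place of the problem constants. It makes one call at $x_0$ and one for each subproblem. We have $\bar\delta\ge\min\{\delta,\epsilon\}/(2L)$. Also, $\mu\ge\omega/2$ on $\mathcal P_{\rm kc}$ and $\mu=\epsilon$ on $\mathcal P$. Theorem 3.3 therefore gives the upper bounds. The lower bound for $\mathcal P_{\rm kc}$ follows from Lemmas 6.1 and 6.2. The lower bound for $\mathcal P$ follows from Theorem 5.4 and Lemma 6.2. ∎

## 7. Conclusions.

We have determined the dimension-free number of exact convex subproblems needed for $(\epsilon,\delta)$-stationarity in (1.1), for small $\epsilon$ and $0<\delta\le\epsilon$. The $\mathcal O(\epsilon^{-2})$ gradient bound of Wang and Chen can be attained with neither a kernel-centered set nor a lower bound on the radius. The corresponding bound on subproblems requires one of the two. Without both, the non-Lipschitz term alone raises the optimal exponent to $4-p$, which is reached once $\delta\le\epsilon^{3-p}$.

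The hard sets depend on $\epsilon$ and $\delta$, their dimension grows like $\log^2(1/\epsilon)$, and they are accessed only through the oracle. We have not determined the optimal exponent in fixed dimension, and our lower bounds do not cover algorithms that exploit an explicit description of a general feasible set.
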